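# On the Worst-Case Convergence Time of Bandit Elitist-Based Evolutionary Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang's bandit elitist-based evolutionary computation (EC) selects its elitist, by an upper confidence index, from the previous elitist and a population. This paper determines, up to logarithmic factors, the worst-case time until the elitist is optimal in half of the steps in expectation. The setting has $n$ solutions, rewards in $[0,1]$, uniformly resampled populations of fixed size at least two, and exploration rate $1/t$. Over problems whose sum of inverse squared gaps is at most about $h=n^\beta$, $\beta\ge1$, that time is $h+n\sqrt h$. In particular, we construct a noise-free problem that takes about $n^{3/2}$ steps, where UCB1 with access to all solutions takes about $n$. With Bernoulli rewards of the same means, about $n^{11/8}$ steps suffice.

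**Keywords:** Evolutionary computation, stochastic combinatorial optimization, convergence time, sleeping bandit, lower bound

## I. INTRODUCTION

Let $\Psi$ be the stochastic combinatorial optimization problem of maximizing $\mu_i=E_w[r(i,w)]$ over $i\in A=\{1,\dots,n\}$, where the rewards $r(i,w)\in[0,1]$ are observed by independent sampling. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and assume that some $\Delta_i$ is positive. Put
$$\Delta=\min_{\Delta_i>0}\Delta_i,\qquad H=\sum_{\Delta_i>0}\Delta_i^{-2}.$$
For an algorithm that plays $x(t)$ at step $t$, let $M_T$ be the number of $t\le T$ at which $x(t)$ is suboptimal. Its *convergence time* $\tau(\Psi)$ is the least integer such that $E[M_T]\le T/2$ for all $T\ge\tau(\Psi)$.

Building on Rudolph's model [13], Chang [6] introduced the bandit elitist-based EC and studied its limit, without giving a rate. Its index comes from the sleeping-bandit algorithm AUER of Kleinberg *et al.* [10], a descendant of UCB1 [3]. When all solutions are always available, UCB1 has $E[M_T]=O(H\ln T)$. In Chang's algorithm, however, playing another solution releases the optimum, and the population must find it again. The bounds of [10] compare with the best *available* solution and so do not charge for this wait. Charging a wait of order $n$ to every exploratory play gives order $nH\ln T$. We know of no sharper upper bound for this algorithm, and of no lower bound that separates it polynomially from UCB1.

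The closest finite-time results concern other algorithms. In streaming bandits, Jin *et al.* [9] identify the best arm with nearly $H$ samples while storing a single arm, and Assadi and Wang [2] bound the number of passes from below. Brandt *et al.* [5] show that a (1+1) evolutionary algorithm has difficulty in separating options under stochastic comparisons. Sudholt [14] gives an example in which noise helps local search to escape local optima.

This paper finds the worst-case convergence time up to logarithmic factors, for uniformly resampled populations of fixed size $m\ge2$ and exploration rate $1/t$. Theorem 2.1 gives an upper bound of about $H+n/\Delta\le H+n\sqrt H$, and it extends to all the population dynamics that [6] allows for this algorithm. Theorem 2.2, the main result, shows that the term $n/\Delta$ is needed. For every $\alpha\in(0,1)$ it gives a noise-free problem with $\Delta=n^{-\alpha}$ and $H$ about $\max\{n,n^{2\alpha}\}$ on which the elitist is almost never optimal for about $n^{1+\alpha}$ steps. During that time the optimum enters the population about $n^\alpha$ times.

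The lower bound concerns Chang's algorithm and not all algorithms. Indeed, Theorem 2.1 also shows that rounding $\ln t$ up to an integer in the index removes the polynomial loss.

## II. BANDIT ELITIST-BASED EVOLUTIONARY COMPUTATION

Let $S_t\in A^m$ be the population at step $t$, also regarded as a set. Figure 1 restates the algorithm of [6, Fig. 2]. There, a solution receives its first sample when it first becomes available. We draw these samples in advance, which does not change the law of $\{x(t)\}$.

> - Draw one reward for each solution. Let $A_1$ consist of one uniformly chosen solution.
> - **For** $t=1,2,\dots$ do
>   - Let $n_{i,t}$ (the *count*) and $\hat\mu_{i,t}$ be the number and the average of the rewards of $i$ so far. The *index* of $i$ is $U_{i,t}=\hat\mu_{i,t}+\sqrt{8\ln t/n_{i,t}}$.
>   - With probability $\epsilon_t$ (a *random* step), choose $x(t)$ uniformly from $A_t$. Otherwise (a *greedy* step), choose $x(t)\in\arg\max_{i\in A_t}U_{i,t}$.
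>   - Draw one reward for $x(t)$ and set $A_{t+1}=\{x(t)\}\cup S_t$.

Fig. 1. The bandit elitist-based EC

Solutions in $A_t$ are *awake*. We call $x(t-1)$ the *incumbent* at step $t$ and write $V_t=U_{x(t-1),t}$. Step 1 is counted as random, and $i^*$ denotes an optimal solution. Let $\mathcal F_t$ record the initial rewards and steps $1,\dots,t-1$, including $S_1,\dots,S_{t-2}$. Ties may be broken by any rule based on $\mathcal F_t$ and $A_t$. We use two assumptions on the population.

**B1.** There is $\delta\in(0,1]$ such that $\Pr\{i\in S_{t-1}\mid\mathcal F_t\}\ge\delta$ for all $i\in A$ and $t\ge3$.

**B2.** For $t\ge2$, $S_{t-1}$ is uniform on $A^m$ and independent of $\mathcal F_t$.

The mutation and selection assumptions A2' and A3 of [6] imply B1 with $\delta=\delta_m\delta_s$. Assumption B2 describes uniform mutation with generational replacement, and it implies B1 with $\delta=1/n$. To meet A3 literally, one may let a parent replace an offspring with probability $n^{-3}$. This changes the law of the first $n^2$ steps by $o(1)$ in total variation, so Theorem 2.2 is unaffected.

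### A. Upper bound

The idea is that a greedy step never exchanges the incumbent for a solution of lower index. Hence the number of high-index solutions *other than the incumbent* cannot grow, whatever rewards are observed, except through random steps and the growth of $\ln t$. Put $B=(m/\delta)(1+\ln n)$.

**Theorem 2.1:** Assume B1. There is an absolute constant $C$ such that the following hold for all $T\ge16$.

(i) $E[M_T]\le C\big(H\ln T+B\Delta^{-1}\ln\ln T+\delta^{-1}\sum_{t\le T}\epsilon_t\big)$.

(ii) $E\big[\sum_{t\le T}\Delta_{x(t)}\big]\le C\big(\sum_{\Delta_i>0}\Delta_i^{-1}\ln T+B\ln\ln T+\delta^{-1}\sum_{t\le T}\epsilon_t\big)$.

(iii) If all rewards lie in $\{0,1\}$, then (i) also holds with $\Delta^{-3/4}\sqrt{\ln T}$ in place of $\Delta^{-1}\ln\ln T$.

(iv) If the index uses $\lceil\ln t\rceil$ instead of $\ln t$, then (i) holds with $\ln T$ in place of $\Delta^{-1}\ln\ln T$.

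The proof combines this idea with a drift argument (cf. [7]) and the counting of [3]. It uses Hoeffding's inequality [8]: an average of $c$ independent rewards of a solution exceeds its mean by $a$ with probability at most $e^{-2ca^2}$, and likewise below.

*Proof:* Let $I$ be an interval of steps in $[3,T]$. Call a deterministic function $\theta\le\mu^*$ on $I$ a *barrier* if, whenever $t,t+1\in I$ and $i\ne x(t)$, the inequality $U_{i,t}<\theta(t)$ implies $U_{i,t+1}<\theta(t+1)$. We claim that every barrier satisfies
$$E\,\#\{t\in I:V_t<\theta(t)\}\le B+\sum_{t\in I}\big(2\epsilon_t/\delta+t^{-15}\big).\tag{1}$$

Among the solutions with $U_{i,t}\ge\theta(t)$, let $N_t$ count those other than $x(t-1)$, and let $N_t'$ count those other than $x(t)$. Then $N_{t+1}\le N_t'\le N_t+1$. At a greedy step $N_t'\le N_t$. If in addition $V_t<\theta(t)$ and $S_{t-1}$ contains one of the $N_t$ solutions, then $N_t'=N_t-1$.

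By B1, the population meets a given set of $v\ge1$ solutions with conditional probability at least $p_v=\delta\max\{1,v/m\}$. The potential $\phi(N)=\sum_{v=1}^N1/p_v$ lies in $[0,B]$, and
$$E[\phi(N_t')-\phi(N_t)\mid\mathcal F_t]\le\epsilon_t/\delta-(1-\epsilon_t)\mathbf 1\{V_t<\theta(t),\,N_t\ge1\}.$$
If $V_t<\theta(t)$ and $N_t=0$, then $U_{i^*,t}<\mu^*$, which has probability at most $t\cdot t^{-16}$. Summing over $I$ proves (1).

Now consider the steps $t\in[3,T]$ with a suboptimal incumbent $i$. These account for all suboptimal plays but two. Call such a step *low* if $V_t<\mu^*-\Delta_i/2$. If it is not low, then the square-root term or the estimation error of $i$ is at least $\Delta_i/4$. Different steps with incumbent $i$ have different counts. So the expected number that are not low is at most $(128\ln T+8)/\Delta_i^2$, which gives the first term of each bound. It remains to treat the low steps.

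(i) Since $\hat\mu_{i,t}\ge0$, a positive multiple of $\sqrt{\ln t}$ is a barrier on any interval where it is at most $\mu^*$. Split $[3,T]$ into the at most $1+\Delta^{-1}\ln\ln T$ intervals on which $v=\lfloor\Delta^{-1}\ln\ln t\rfloor$ is constant. On each, apply (1) to
$$\theta(t)=\mu^*e^{-(v+1)\Delta/2}\sqrt{\ln t}\in[\mu^*-\Delta/2,\mu^*].$$

(ii) For $0\le u\le\ln2+\frac12\ln\ln T$, apply (1) to $\theta_u(t)=\mu^*e^{-u}\sqrt{\ln t}$ on the interval where $\mu^*/2\le\theta_u\le\mu^*$, and integrate over $u$. Each $t$ belongs to these intervals for a set of $u$ of measure $\ln2$. A low step with incumbent $i$ is counted for a set of measure at least $-\ln(1-\Delta_i/(2\mu^*))\ge\Delta_i/2$.

(iii) Put $c_0=\Delta^{-1/2}$ and $f(t)=\sqrt{8\ln t/c_0}$. Split $[3,T]$ into the $O(\Delta^{-3/4}\sqrt{\ln T})$ intervals on which $v=\lfloor2f(t)/\Delta\rfloor$ is constant, and let
$$\theta(t)=\mu^*+f(t)-(v+1)\Delta/2\in[\mu^*-\Delta/2,\mu^*).$$
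Within an interval, an unplayed index with count at least $c_0$ rises no faster than $\theta$. Any other unplayed index follows a curve $z/c+\sqrt{8\ln t/c}$ with integers $z$ and $c<c_0$. Such a curve rises faster than $f$. It therefore crosses $\theta$ upwards at most once per interval, and in at most two intervals.

For each $c<c_0$, only $O(\sqrt{c\ln T})$ values of $z$ permit a crossing. Thus there are $O(\Delta^{-3/4}\sqrt{\ln T})$ crossing times, all deterministic. After we cut at these times too, $\theta$ is a barrier on every piece, and (1) applies.

(iv) The constant $\mu^*$ is a barrier on each interval where $\lceil\ln t\rceil$ is constant. The other estimates change only by constant factors. ■

We remark that $M_T$ is used because the limit $\Pr\{x(t)=i^*\}\to1$ stated in [6, Theorem 2.2] can fail. The cause is the recurring exploration of optimistic rules (cf. [11]). Take two solutions with rewards 1 and 0, keep both in the population, break ties toward the first, and let $\epsilon_t=1/t$. When the second has a large count $c$, a greedy step plays it exactly when
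$$\sqrt{8\ln t/c}>1+\sqrt{8\ln t/(t+1-c)}.$$
This means $t\ge s_c$, where the deterministic times $s_c$ are strictly increasing and $\ln s_c\sim c/8$.

Almost surely all late steps $s_c$ are greedy. The count at $s_c$ cannot stay below $c$ for all large $c$, since it would then grow linearly in $t$. Once it catches up, induction shows that it stays caught up, and that all later greedy plays of the second solution occur at steps $s_c$. Only $(1+o(1))c/8$ steps before $s_c$ are random. Fatou's lemma then gives $\limsup_t\Pr\{x(t)\ne i^*\}\ge7/8$.

### B. Lower bound

The example contains poor solutions, called *timers*, whose indices rise above that of the optimum one after another. They displace the optimum faster than the population returns it. The difficulty is that a timer is played too early, and so wasted, if it meets an incumbent of low index. The remaining solutions must therefore keep the incumbent's index very near 1 while the optimum is absent, without making $H$ large. A small *ladder* of nearly optimal solutions does this most of the time. A large *crowd* fills the gaps, and it shares its plays so evenly that its indices stay high.

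**Theorem 2.2:** Fix $m\ge2$ and $\alpha\in(0,1)$. For all large $n$ there are a horizon $T=\Theta(n^{1+\alpha}/\ln^{11}n)$ and a problem $\Psi_n$ with the following properties. It has $n$ solutions, deterministic rewards in $[0,1]$, a unique optimum, and
$$\Delta=n^{-\alpha},\qquad H=(1+o(1))\max\{n,n^{2\alpha}\}\ln^6n.$$
Under B2, uniformly over all schedules with $\epsilon_t$ nonincreasing and $t\epsilon_t$ nondecreasing,
$$E[M_T]=(1-o(1))\,T.$$

The schedule may depend on $n$. Examples are $\epsilon_t=0$ and $\epsilon_t=\min\{1,ct^{-a}\}$ with $c>0$ and $0<a\le1$. Step 2 below is a balanced-allocation estimate in the spirit of [4] and [12]. We prove it directly because other solutions interrupt the allocation.

*Proof:* Implied constants depend only on $m$ and $\alpha$. Put $\lambda=\ln n$ and $b=\lambda^{-3}\min\{1,\Delta\sqrt n\}$. Let $K=4^\ell$ be the largest power of 4 not exceeding $b^2/(\Delta\lambda^3)$, and set
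$$g=\Delta\sqrt K,\quad J=\lfloor K/(b^2\lambda^5)\rfloor,\quad d=\lfloor n/\lambda^3\rfloor,\quad T=Jd,\quad k=\lceil32\ln T\rceil.$$
Then $J=\Theta(\Delta^{-1}\lambda^{-8})$, $T\le n^2$, $TK/n=O(n/\lambda^{20})$ and $\Delta^{-2}\le n/(b^2\lambda^6)$. Each of $\Delta/b^2$, $g/b^2$ and $J/n$ is at most a fixed negative power of $n$.

The solutions are as follows.

- The *ladder* has rungs $h=0,\dots,\ell$. Rung 0 is the optimum $i^*$, of value 1. Rung $h\ge1$ has $4^h$ solutions of value $1-2^{h-1}\Delta$. There are between $K$ and $2K$ ladder solutions, all of value at least $1-g$.
- *Timer* $j\in\{1,\dots,J\}$ has deadline $t_j=jd$ and value $1+\Delta-\sqrt{8\ln t_j/k}\in[1/2,2/3]$.
- The other $n'=(1-o(1))n$ solutions form the *crowd* and have value $1-b$.

Thus $H=(1+o(1))n/b^2$, as claimed. Every index is at least the value of its solution. For $1\le s\le t\le T$,
$$\sqrt{8\ln t/k}-\sqrt{8\ln s/k}\ge\ln(t/s)/(9\lambda).\tag{2}$$
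In particular, the values of the timers are at least $1/(9\lambda J)$ apart.

The optimum is taken up at most $1+mT/n$ times in expectation, and it is released no more often. Suppose that events $E_t\in\mathcal F_t$ imply both $x(t-1)=i^*$ and $\Pr\{x(t)\ne i^*\mid\mathcal F_t\}\ge p$. Then
$$\sum_{t=2}^T\Pr(E_t)\le(1+mT/n)/p.\tag{3}$$
If $\epsilon_T\ge\lambda/n$, then (3) with $p=\lambda/(3n)$ proves the theorem. We may therefore assume $\epsilon_T<\lambda/n$, so that $\epsilon_t\le T\epsilon_T/t\le J/(\lambda^2t)$ for $t\le T$.

**Step 1: a good event.** Call a step *irregular* if it is random or only timers are awake, and *regular* otherwise. Let $P(s,t)$ count the steps in $[s,t]$ that are irregular or play a timer. A step $t$ *passes over* $i$ if it is greedy and $U_{x(t),t}<U_{i,t}$. Let $\kappa_t$ be the smallest crowd count, and let $q_t$ be the largest integer such that at least $3n'/4$ crowd counts are at least $q_t$. Put $G=\lceil14\lambda\rceil$.

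We show that the following hold up to step $T$ on an event $\mathcal G$ of probability $1-O(1/n)$.

(G1) Every $[s,t]$ contains at most $(2J/n)P(s,t)+O(\lambda+J\lambda^{-2}\ln(t/s))$ irregular steps.

(G2) At most $n/\lambda^3$ populations meet the ladder. Among any $\lceil3n\lambda/K\rceil$ consecutive populations, at least one does.

(G3) Any $G$ consecutive steps after the first include a step $t$ at which $S_{t-1}$ contains a crowd solution of count at most $q_t$.

(G4) In any interval in which a solution is played $v$ times, it is passed over at most $0.6nv+16n\lambda$ times.

Suppose that $Y$ counts adapted events with conditional probabilities $p_u$ in a fixed interval. Then $\exp(Y-2\sum p_u)$ is the final value of a supermartingale started at 1. Hence $Y\le2\sum p_u+5\lambda$ except with probability $n^{-5}$. Step $u\ge2$ is irregular with conditional probability at most $\epsilon_u+(J/n)\mathbf 1\{x(u-1)\text{ is a timer}\}$, so a union bound gives (G1). The same tail bound gives the first part of (G2). The second part and (G3) follow by union bounds, since the success probabilities per step are at least $K/n$ and $1/5$.

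For (G4), let $L$ be the set of solutions with index below $U_{i,t}$. The conditional probability of passing over $i$ is
$$p=(1-\epsilon_t)\mathbf 1\{x(t-1)\in L\}(|L|/n)^m.$$
Populations with one entry equal to $i$ and the rest in $L$ show that $i$ is played with conditional probability at least $mp/n\ge2p/n$. Hence $(1+0.4/n)^{\#\text{passes}}\,0.8^{\#\text{plays}}$ is a supermartingale. At the end of a fixed interval it exceeds $n^6$ with probability at most $n^{-6}$. Taking logarithms and a union bound over $nT^2$ choices gives (G4).

At a regular step the played index is at least $1-b$. A timer played at such a step therefore has count at most $80\ln T$. Together with (G1), this shows that on $\mathcal G$
$$P(1,T)=O(J\lambda),\quad\text{and there are }o(J)\text{ irregular steps}.\tag{4}$$
Steps 2–4 take place on $\mathcal G$.

**Step 2: the crowd is balanced.** Call step $t$ *tidy* if steps $t-G+1,\dots,t$ are all greedy crowd plays. Along such steps the played count rises by at most one per step. By (G3), it is at most $q_t$ at one of them. Hence
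$$n_{x(t),t}<q_t+G\quad\text{for tidy }t.\tag{5}$$
A maximal run of greedy crowd plays ends at $T$, or is followed by a random step, a timer play or a ladder play. By (4) and (G2) there are $O(n/\lambda^3)$ such runs. So at most $n/\lambda$ crowd plays are untidy.

Suppose that a crowd solution $i$ has $n_{i,t}<q_t$. Let $s<t$ be the last step with $n_{i,s}\ge q_s$; step 1 has this property. For each integer $v$ with $q_s+G\le v<q_t$, consider the first $\lceil3n'/4\rceil$ crowd plays made at count $v$. They occur at steps $u<t$ with $q_u\le v$, and at least $0.7n$ of them are tidy.

For a tidy one, (5) gives $q_u>q_s$, so $u>s$ and $n_{i,u}<q_u\le v$. It therefore passes over $i$. By (G4),
$$0.7(q_t-q_s-G)\le0.6(n_{i,t}-q_s)+16\lambda.$$
Since $n_{i,t}\ge q_s$, we get $q_t\le n_{i,t}+O(\lambda)$. Also, by (5), each crowd count is at most $q_t+G$ plus that solution's number of untidy plays. Thus
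$$q_t\le\kappa_t+O(\lambda),\qquad\frac1{n'}\sum_{i\in\text{crowd}}n_{i,t}\le\kappa_t+O(\lambda).\tag{6}$$

**Step 3: no index is much above 1.** Let $T_0=\lceil n\lambda^2/b^2\rceil=o(T)$. We claim that
$$U_{i,t}\le1+2b\quad\text{for all }i\text{ and }2T_0\le t\le T.\tag{7}$$

First suppose that a solution $i$ other than a timer has $U_{i,t}>1+b$ with $t\ge T_0$. Its count is $O(\lambda/b^2)$. Since $\Delta_i\le b$, its index exceeds $1+b/2$ throughout $[t/2,t]$. Each solution is played at most $32\ln T/b^2$ times with index above $1+b/2$. So $i$ is passed over at least $t/2-O(n\lambda/b^2)$ times, whereas (G4) allows only $O(n\lambda/b^2)$. This is a contradiction.

Next suppose that a timer has index above $1+2b$ at some $t\ge2T_0$. Its count is $O(\lambda)$, and its index exceeds $1+b$ during the preceding $\lceil n\lambda^2\rceil$ steps. By the previous paragraph and (4), all but $O(J\lambda)$ of these steps pass over it. This again contradicts (G4), and (7) follows.

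**Step 4: the crowd's indices stay near 1.** We first show that for $s\le t$ and $4T_0\le t\le T$,
$$P(s,t)=O\big(J\lambda(\ln(t/s)+\lambda b)\big).\tag{8}$$
For $s<t/2$ this follows from (4). Otherwise, a timer played at a regular step of $[s,t]$ has index in $[1-b,1+2b]$. For each of the $O(\lambda)$ possible counts, this confines its value to an interval of length $O(b+\ln(t/s)/\lambda)$. Such an interval contains $O(1+J\lambda b+J\ln(t/s))$ timer values. Adding the irregular steps by (G1), and using $Jb\to\infty$, gives (8).

Put $y_t=8\ln t/(b-g)^2$. Given $t\in[4T_0,T]$, let $s\le t$ be the last step with $\kappa_s\le y_s$; step 2 has this property. At the steps in $(s,t)$ all crowd indices are below $1-g$. So a greedy crowd play there requires that no ladder solution be awake.

By (G2), a maximal run of such plays in $(s,t)$ has length $O(n\lambda/K)$. It starts just after $s$, after a random step, or after a timer play. Since $\kappa_t$ is at most the average crowd count, (6) and (8) give
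$$\kappa_t\le y_s+O(\lambda)+O\big((1+P(s,t))\lambda/K\big)\le y_s+O(\lambda)+O\Big(\frac{\ln(t/s)+\lambda b}{b^2\lambda^3}\Big).$$
As $y_t-y_s\ge8b^{-2}\ln(t/s)$, we conclude that $\kappa_t\le y_t+O(b^{-1}\lambda^{-2})$.

This has two consequences. First, by (6) at $t=T$, there are $O(n\lambda/b^2)$ crowd plays in total. Second, put $D_t=\max\{0,1-V_t\}$. If $4T_0\le t\le T$ and step $t-1$ is tidy, then by (5) and (6) the incumbent's count is at most $y_t+O(b^{-1}\lambda^{-2})$. Since $y_t\ge8\lambda/b^2$, there is a constant $C_1$ such that
$$D_t\le g+O(b^2/\lambda^3)\le C_1b^2/\lambda^3.\tag{9}$$

**Step 5: the ladder is climbed quickly.** We show that
$$E\sum_{t\le T}\Delta_{x(t)}\mathbf 1\{x(t)\text{ is on the ladder}\}=O(n/\lambda^2).\tag{10}$$
Call a play of a suboptimal ladder solution $i$ *fresh* if its count is at most $32\ln T/\Delta_i^2$. There are $O(\lambda^2/\Delta^2)=O(n/b^2)$ fresh plays. Fresh plays and random steps thus contribute $O(gn/b^2)=o(n/\lambda^2)$ to (10).

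Call a greedy ladder play that is not fresh *quiet*. A suboptimal $i$ played at a quiet step has index below $1-\Delta_i/2$, hence below the value of every better solution. So no better solution is awake at a quiet step.

Let $X$ be the number of maximal runs of quiet steps. By (4), Step 4 and $\Pr(\mathcal G^c)=O(1/n)$, the expected number of steps that are not quiet is $O(n\lambda/b^2)$. A run can begin after such a step only in three cases:

- the new population meets the ladder, which has conditional probability at most $2mK/n$;
- that step was random;
- that step was the last fresh play of a solution.

Therefore $E[X]\le O(K\lambda/b^2)+o(J)+2K=O(\Delta^{-1}\lambda^{-2})$.

The rung number never increases within a run. So the quiet plays on rung $h\ge1$ form at most $X$ blocks of consecutive steps. Each such play ends its block with conditional probability at least $4^{h-1}/n$, because a solution of rung $h-1$ may wake up. The quiet plays therefore contribute at most
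$$E[X]\sum_{h\ge1}2^{h-1}\Delta\cdot\frac n{4^{h-1}}\le2n\Delta E[X]=O(n/\lambda^2).$$
This proves (10).

**Step 6: few timers are wasted.** Call timer $j$ *wasted* if it is played with count $k$ at a step $t\le t_j$. We show that the expected number of wasted timers is $o(J)$. We may ignore $\mathcal G^c$, the $o(J)$ timers with $t_j<8T_0$, and the $o(J)$ timers wasted at irregular steps.

Suppose that any other timer $j$ is wasted at step $t$. By (2),
$$1-b\le U_{j,t}\le1+\Delta-\ln(t_j/t)/(9\lambda),$$
so $t\ge t_j/2\ge4T_0$. If $x(t-1)=j$, then $j$ had count $k-1$ at step $t-1$. Its index was then $U_{j,t}+\Omega(1/\lambda)>1+2b$, contrary to (7). Hence $j\in S_{t-1}$. Since $U_{j,t}\ge V_t$, the timer also belongs to the $\mathcal F_t$-measurable set
$$W_t=\{j:0\le\ln(t_j/t)\le9\lambda(\Delta+D_t)\}.$$
The deadlines are $T/J$ apart, so $|W_t|\le\min\{J,\,1+9J\lambda(\Delta+D_t)\}$. Given $\mathcal F_t$, the expected size of $S_{t-1}\cap W_t$ is at most $m|W_t|/n$.

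By (9), step $t$ is of at least one of three types, each determined by $\mathcal F_t$.

(a) Step $t-1$ is a timer play or an untidy crowd play. There are $o(n)$ such steps in expectation, so they contribute $(mJ/n)\,o(n)=o(J)$.

(b) The incumbent is in the crowd and $D_t\le C_1b^2/\lambda^3$. Its count is then at most $32\ln T/b^2$. So there are $O(n\lambda/b^2)$ such steps, and $D_t$ sums to $O(n/\lambda^2)$ over them.

(c) The incumbent is on the ladder. Here $D_t\le\Delta_{x(t-1)}$, and the expected sum is $O(n/\lambda^2)$ by (10).

Types (b) and (c) together contribute at most
$$\frac mn\Big(T+9J\lambda\big(T\Delta+O(n/\lambda^2)\big)\Big)=O(J/\lambda).$$
This proves the claim.

**Step 7: the timers displace the optimum.** Let $R=\lfloor\lambda\rfloor$. For $8T_0+Rd<t\le T$, consider the $R$ timers with $t-Rd\le t_j<t$. On $\mathcal G$, each has count at least $k$ at its deadline, by (7). If it is not wasted, its count is exactly $k$ and it is not played at its deadline. Its index at step $t$ then exceeds $1+\Delta$, unless it has appeared in one of $S_{t_j},\dots,S_{t-2}$. That exception has probability at most $mRd/n=o(1)$.

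Each timer is considered for at most $Rd$ values of $t$. By Step 6, the expected number of considered pairs $(t,j)$ with $U_{j,t}\le1+\Delta$ is at most $Rd\cdot o(J)+o(RT)=o(RT)$. So, apart from $o(T)$ steps in expectation, at least $R/2$ timers have index above $1+\Delta$.

The optimum is the incumbent with $V_t>1+\Delta$ at no more than $8\ln T/\Delta^2=o(T)$ steps. At every remaining step with incumbent $i^*$, one of those timers is awake with conditional probability at least $R/(2n)$. The optimum is then released with probability at least $1/2$. By (3) with $p=R/(4n)$, the expected number of these steps is $O(T/\lambda)$. Hence $E[T-M_T]=o(T)$. ■

**Corollary 2.1:** Fix $m\ge2$ and $\beta\ge1$. Assume B2 and $\epsilon_t=1/t$. The supremum of $\tau(\Psi)$ over problems with $n$ solutions, rewards in $[0,1]$ and $H\le2n^\beta\ln^6n$ equals $n^\beta+n^{1+\beta/2}$, up to factors polynomial in $\ln n$.

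*Proof:* The upper bound follows from Theorem 2.1(i) and $\Delta^{-1}\le\sqrt H$. For $\beta<2$, the lower bound is Theorem 2.2 with $\alpha=\beta/2$.

For $\beta\ge2$, take one deterministic reward equal to 1 and $n-1$ equal to $1-\Delta$, with $\Delta=n^{(1-\beta)/2}$. Let $T=\lfloor n^\beta\rfloor$. At each step $5\le t\le T$, at least $n/2-1$ suboptimal solutions have count at most $3/\Delta^2$, and hence index above $1+\Delta$. The optimum is the incumbent with index above $1+\Delta$ at only $o(T)$ steps. Inequality (3) holds for every problem under B2, and with $p=1/5$ it gives $E[T-M_T]=o(T)$. ■

## III. CONCLUDING REMARKS

Take $\alpha=1/2$ and $\epsilon_t=1/t$ under B2 with fixed $m\ge2$, and ignore logarithmic factors. The problem $\Psi_n$ takes $n^{3/2}$ steps. If each reward is replaced by a Bernoulli variable with the same mean, Theorem 2.1(iii) gives at most $n^{11/8}$ steps. Noise helps here because it forces the indices onto a few common curves, so that exploration comes in batches. Replacing $\ln t$ by $\lceil\ln t\rceil$ creates batches directly and gives $n$ steps. Batching is a familiar remedy for switching costs [1]. Our lower-bound examples are noise-free, and we do not know whether $11/8$ is the worst-case exponent for Bernoulli rewards when $H$ is about $n$.
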